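# The Cost of a Conjugate Gradient Step without Direction Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed conjugate gradient method DC-Grad is obtained by adding a direction tracker to a simpler recurrence, in which each agent mixes its iterate with those of its neighbors and steps along its own conjugate direction. We determine how fast this untracked recurrence can be made by choosing its parameters. The answer depends on the number $m$ of distinct eigenvalues of the mixing matrix. On vertex-transitive networks, and for almost every choice of weights on any connected graph, the progress of one centralized conjugate gradient step asymptotically costs at least $(m+1)/2$ rounds. This holds for all bounded parameter sequences shared by the agents, even if they are signed and chosen with full knowledge of the problem. Conversely, $m$ rounds always suffice, and $m/2+O(\log(m\kappa))$ rounds suffice when the spectral gap is bounded below, where $\kappa$ is the condition number. On a typical well-connected network of $N$ agents, the optimal slowdown is therefore asymptotic to $N/2$.

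## I. Introduction

In estimation, learning and control over networks, agents often need to minimize the average of their objective functions while exchanging messages only with their neighbors. Most fast methods for this task maintain an auxiliary variable that compensates for the differences between the agents' gradients.

Shorinwa and Schwager [1] arrive at one such method, DC-Grad, in two stages. They first combine local conjugate gradient (CG) updates with a consensus step. They reject this recurrence because the optimal solution is not a fixed point when the step-size does not diminish. They then add a variable that tracks the average conjugate direction, which doubles the size of the messages.

The fixed-point argument concerns a single round, whereas CG methods change their parameters in every round. This leaves a question open: *if its parameters may be chosen freely, how many rounds does the untracked recurrence need to match one centralized CG step?* We call this number the slowdown.

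We show that the slowdown is finite, but that good connectivity does not make it small. For the networks named in the abstract, with spectral gap $1-\lambda$,
$$
\frac{m+1}{2}\;\le\;\text{slowdown}\;\le\;\min\Big\{m,\ \frac m2+\frac{C\log(m\kappa)}{1-\lambda}\Big\}.
$$
The lower bound is our main result. For generic weights $m=N$, so the slowdown is at least $(N+1)/2$ even on the complete graph. The factor $1/2$ has a simple meaning: one exact averaging of the local directions can serve two gradient steps, and no more.

## II. Related Work

Distributed gradient descent [2] with a constant step-size reaches only a neighborhood of the solution [3]. Linear convergence has been ruled out for memoryless updates with convergent step-sizes [4, Thm. 6] and for time-invariant methods with one state vector [5, Cor. 6]. Neither result covers a second state vector with time-varying parameters. Nesting a growing number of consensus steps gives accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds without tracking [6].

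Untracked CG recurrences underlie the methods of [7], [8], which use decreasing step-sizes. Wang, Wu and Zhang [9] study the recurrence of [1] numerically, under the name SDCG, and find that the classical parameter formulas lead to stagnation or divergence. They also point out a gap in the convergence proof of [1]. We do not use that proof.

Gradient tracking converges linearly [4], [10]. The best tracking and primal-dual methods need $O(\sqrt{\kappa/(1-\lambda)}\log(1/\varepsilon))$ rounds [11], [12], matching the lower bound of Scaman et al. [13]. That bound counts the rounds that information needs to cross the graph, so its network factor is at most the diameter. Ours applies to a narrower class of methods but can exceed the diameter by a factor of order $N$.

We borrow several ideas. Exact averaging through the minimal polynomial comes from finite-time consensus [14], [15]. The upper bound uses Polyak's heavy-ball parameters [16] and a trace computation of the kind used for cyclic step-sizes [17]. The lower bound contains Nesterov's chain function [18] and multiplicative gates, as in [19]. The new ingredients are the nested probes that control these gates, Lemma 2, and the cycle that shares one averaging between two steps.

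## III. Notation and Preliminaries

We stack the agents' vectors as the rows of boldface matrices and use the norm $\|\mathbf x\|=N^{-1/2}\|\mathbf x\|_F$. Row $i$ of $\mathbf g(\mathbf x)$ is $\nabla f_i(x_i)^{\mathsf T}$, and $J=\mathbf 1\mathbf 1^{\mathsf T}/N$. The letter $C$ denotes absolute constants.

**Assumption 1.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\lambda=\|W-J\|_2<1$.

Let $m$ be the number of distinct eigenvalues of $W$, and let $E_w$ be the orthogonal projector onto the eigenspace of $w$. In particular, $E_1=J$.

**Definition 1 (Visible eigenvalue).** An eigenvalue $w$ is *visible* if $(E_w)_{ii}>0$ for every agent $i$. We denote the number of visible eigenvalues, including $1$, by $m_*$.

**Proposition 1.** *If the permutations preserving $W$ act transitively on the agents, then $m_*=m$. On any connected graph, $m_*=m=N$ for all edge weights outside a proper algebraic set.*

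The proof is in Appendix D.

## IV. Problem Formulation and the Untracked Recurrence

The agents seek the minimizer $x^\star$ of $\frac1N\sum_i f_i$. Throughout, we fix $\kappa\ge4$ and put
$$
\mu=\frac1\kappa,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
The number $q$ is the dimension-free convergence factor of centralized CG on quadratics.

**Definition 2 (Problem class).** The class $\mathcal F(B)$ consists of the problems, in any finite dimension, for which $\mu I\preceq\nabla^2f_i\preceq I$, each $\nabla^2 f_i$ is $B$-Lipschitz, $\|x^\star\|\le1$, and $\|\nabla f_i(x^\star)\|\le1$.

We study the recurrence
$$
\mathbf s^{(k)}=\beta_k\mathbf s^{(k-1)}-\gamma_k\,\mathbf g(\mathbf x^{(k)}),\qquad
\mathbf x^{(k+1)}=W\mathbf x^{(k)}+\alpha_k\mathbf s^{(k)},
\tag{1}
$$
started from $\mathbf x^{(0)}=\mathbf s^{(-1)}=0$. A *schedule* is a sequence of real triples $(\alpha_k,\beta_k,\gamma_k)$. For $M\ge1$, it is *$M$-bounded* if all its entries lie in $[-M,M]$.

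The untracked method of [1], with parameters common to the agents, has $\gamma_k=1$. Taking $\gamma_k=0$ skips a gradient evaluation. This only adds limits of the original method: if no $\gamma_k$ vanishes, then $\mathbf s^{(k)}/\gamma_k$ obeys the original recurrence with parameters $\alpha_k\gamma_k$ and $\beta_k\gamma_{k-1}/\gamma_k$. Our lower bound covers all bounded schedules (1). Our upper bound uses skips, which correspond to limits of large conjugate parameters in the original normalization.

**Definition 3 (Slowdown).** Fix $M$, write $\mathbf x^\star=\mathbf 1x^{\star\mathsf T}$, and let
$$
e_K=\inf_{M\text{-bounded schedules}}\ \sup_{\mathcal F(e^{\sqrt K})}\|\mathbf x^{(K)}-\mathbf x^\star\|.
$$
The slowdown $\Delta_K$ is defined by $e_K=q^{K/\Delta_K}$.

Any superpolynomial and subexponential function of $K$ could replace $e^{\sqrt K}$ here.

## V. Exact Schedules without Tracking

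Define $t_0,\dots,t_{m-1}$ by
$$
P(z)=\prod_{w\ne1}\frac{z-w}{1-w}=\sum_{j=0}^{m-1}t_jz^{m-1-j},
$$
where the product runs over the distinct eigenvalues. Then $P(W)=J$.

An *averaging pass* with parameters $(a,\beta)$ consists of $m$ rounds. The first uses the triple $(at_0,\beta,1)$, and the others use $(at_j,1,0)$ for $j=1,\dots,m-1$.

**Lemma 1.** *An averaging pass maps $(\mathbf x,\mathbf s)$ to*
$$
\mathbf s'=\beta\mathbf s-\mathbf g(\mathbf x),\qquad \mathbf x'=W^m\mathbf x+aJ\mathbf s'.
$$

*Proof.* The direction equals $\mathbf s'$ throughout the pass, so $\mathbf x'=W^m\mathbf x+a\sum_jt_jW^{m-1-j}\mathbf s'$. ∎

From a consensus point, a pass therefore reproduces a centralized CG step with any given parameters.

Exact averaging is needed because the local gradients do not vanish at $x^\star$. Differences of local gradients do vanish there, so they can be averaged approximately. This leads to the *paired cycle*. Put
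$$
b=\frac{1-q^4}{1+\mu},\qquad a=\frac{(1+q)^4}{b}.
$$
The cycle consists of an averaging pass with parameters $(a,-q^4)$, one round with the triple $(b,-1,1)$, and $\ell-1$ rounds with the triple $(0,1,0)$. It takes $m+\ell$ rounds and acts by
$$
\begin{aligned}
\mathbf s'&=-\mathbf g(\mathbf x)-q^4\mathbf s, &\qquad \mathbf x'&=W^m\mathbf x+aJ\mathbf s',\\
\mathbf s^+&=-\mathbf g(\mathbf x')-\mathbf s', & \mathbf x^+&=W^\ell\mathbf x'+bW^{\ell-1}\mathbf s^+ .
\end{aligned}
\tag{2}
$$
For every $\ell\ge1$, the pair $(\mathbf x^\star,0)$ is a fixed point of (2). The iterates leave $\mathbf x^\star$ during the cycle, so this is consistent with the argument of [1].

## VI. Convergence Analysis

The lower bound hides a hard function behind a gate that opens only when the agents agree. A gradient evaluated while the gate is open pushes the agents apart again. The following lemma limits how often they can use such a gradient and return to agreement.

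Let $\Sigma$ be the set of the $m_*-1$ visible eigenvalues other than $1$. Fix a real number $h$ and a window length $T$. For parameters $p=(\alpha_k,\beta_k,\gamma_k)_{k<T}\in[-M,M]^{3T}$ and a pattern $\chi\in\{0,1\}^T$, consider
$$
\sigma_k=\beta_k\sigma_{k-1}-\gamma_k(h\xi_k+\chi_k),\qquad
\xi_{k+1}=w\xi_k+\alpha_k\sigma_k,\qquad 0\le k<T.
\tag{3}
$$
A time $k$ is *open* if $\chi_k=1$. The pair $(p,\chi)$ is *$\delta$-quiet* if, for every $w\in\Sigma$, some solution of (3) has $|\xi_k|\le\delta$ at all open times. The initial values of that solution are unrestricted.

Cut $\{0,\dots,T-1\}$ after each $k$ with $\alpha_k\neq0$, and call the pieces *segments*. The *weight* of a segment $I$ with last time $t$ is
$$
\tau(I)=\sum_{k\in I}\chi_k\gamma_k\,\beta_{k+1}\cdots\beta_t .
$$
Let $\pi(p,\chi)$ be the number of segments of nonzero weight.

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$ with the following property. If $(p,\chi)$ is $\delta$-quiet, then some $p'\in[-M,M]^{3T}$ with $\|p-p'\|_\infty\le\eta$ satisfies*
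$$
\pi(p',\chi)\le\frac{2T}{m_*+1}+m_*+1 .
\tag{4}
$$

The proof is in Appendix A.

**Theorem 1 (Lower bound).** *Let $M\ge1$ and $0<\rho<q^{2/(m_*+1)}$. There is a constant $c$ such that, for all sufficiently large $K$, a single problem in $\mathcal F(K^c)$ satisfies*
$$
\|x_i^{(k)}-x^\star\|\ge\rho^K
$$
*for every $M$-bounded schedule, every agent $i$, and every $k\le K$.*

The proof is in Appendix B. Since the problem does not depend on the schedule, the theorem covers parameters chosen adaptively or in hindsight.

**Theorem 2 (Upper bound).** *Let*
$$
\Delta_+=\min\Big\{m,\ \frac m2+\frac{C\log(m\kappa)}{1-\lambda}\Big\}
$$
*for a suitable absolute constant $C$. There is $M_0=M_0(W,\kappa)$ with the following property. For every $\Delta>\Delta_+$, $B\ge1$ and $\varepsilon\in(0,1)$, some $M_0$-bounded schedule reaches $\|\mathbf x-\mathbf x^\star\|\le\varepsilon$ on all of $\mathcal F(B)$ after at most*
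$$
\Delta\,\frac{\log(1/\varepsilon)}{\log(1/q)}+c\log(2B)
$$
*rounds, where $c$ depends only on $W$, $\kappa$ and $\Delta$.*

The proof is in Appendix C.

**Corollary 1 (Optimal slowdown).** *For every $M\ge M_0$,*
$$
\frac{m_*+1}{2}\le\liminf_{K\to\infty}\Delta_K\le\limsup_{K\to\infty}\Delta_K\le\Delta_+ .
$$

*Proof.* Theorem 1 gives $e_K\ge\rho^K$ for large $K$. Rounds with $\alpha_k=0$ do not increase the error, so Theorem 2 gives $e_K\le q^{(K-O(\sqrt K))/\Delta}$. Let $\rho$ and $\Delta$ tend to their limits. ∎

**Remark 1 (Locally computed parameters).** On a vertex-transitive network, Theorem 1 also covers agents that evaluate the Fletcher–Reeves, Polak–Ribière or Hestenes–Stiefel formula on their own data, clip it to $[-M,M]$, and use a common bounded step-size. In the problem of Appendix B, each block of agent $i$'s iterate, direction and gradient is either common to all agents or of the form $\sum_wc_wE_we_i$, with $c_w$ independent of $i$. Since $(E_w)_{ii}$ is also independent of $i$, induction on $k$ shows that all agents obtain the same inner products, and hence the same parameters.

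## VII. Examples

Table I compares Corollary 1 with the slowdown $O((1-\lambda)^{-1/2})$ guaranteed by the optimal methods of [11], [12].

**Table I.** Rounds per centralized CG step.

| Network | $m=m_*$ | Untracked recurrence | Methods of [11], [12] |
|---|---|---|---|
| $W=J$ | $1$ | $1$ | $O(1)$ |
| Ring, weights $1/3$ | $\lfloor N/2\rfloor+1$ | $\Theta(N)$ | $O(N)$ |
| Hypercube, uniform weights | $\log_2N+1$ | $\Theta(\log N)$ | $O(\sqrt{\log N})$ |
| Generic weights with $\lambda\le1/2$ | $N$ | $N/2+O(\log(N\kappa))$ | $O(1)$ |

On a ring, the untracked recurrence matches the order of the optimal methods. On a generic well-connected network, it loses a factor proportional to $N$. The first and last rows also show that its optimal asymptotic rate is discontinuous in $W$.

## VIII. Conclusion

For vertex-transitive and generic networks, we have determined the optimal slowdown of the untracked CG recurrence within a factor of two. On well-connected networks with many eigenvalues, we have also determined its leading constant. Tracking is not needed for exact linear convergence at the ends of cycles, but without it the rate is limited by the number of eigenvalues, however large the spectral gap.

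The lower bound is asymptotic, and its proof gives no explicit threshold for $K$. It uses non-quadratic objectives and bounded parameters common to the agents. We do not settle whether it persists for quadratics, unbounded parameters, or arbitrary agent-dependent parameters.

## Appendix

### A. Proof of Lemma 2

Suppose the lemma fails. After passing to a subsequence, there are a fixed $\chi$ and $\delta_n$-quiet counterexamples $(p_n,\chi)$ with $\delta_n\to0$ and $p_n\to p$. It suffices to show that $p$ satisfies (4), since $p'=p$ then works for large $n$. All segments below are those of $p$.

Let $(U(l,k),D(l,k))$ be the value of $(\xi_k,\sigma_k)$ obtained from $(\xi_l,\sigma_l)=(0,1)$ under (3), with parameters $p$ and with $\chi$ replaced by $0$. Both entries are polynomials in $w$. By induction, for $k>l$ they have degree at most $k-l-1$, and the coefficient of $w^{k-l-1}$ in $U(l,k)$ is $\alpha_l$.

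Let $I_1,\dots,I_r$ be the segments containing an open time. Denote their last times by $t_1<\dots<t_r$ and their weights by $\tau_1,\dots,\tau_r$. All other segments have weight zero. For $j<r$, put $U_j=U(t_j,t_{j+1})$ and $D_j=D(t_j,t_{j+1})$. Since $\alpha_{t_j}\ne0$, the polynomial $U_j$ is nonzero.

*An identity for exact solutions.* Let $1<j<r$. Suppose that a solution of (3) with parameters $p$ has $\xi_{t_{j-1}}=\xi_{t_j}=\xi_{t_{j+1}}=0$. The open times in $(t_{j-1},t_j]$ all lie in $I_j$, and they do not affect $\xi$ up to time $t_j$. The same holds for the next interval. Hence
$$
U_{j-1}(w)\sigma_{t_{j-1}}=0,\qquad
\sigma_{t_j}=D_{j-1}(w)\sigma_{t_{j-1}}-\tau_j,\qquad
U_j(w)\sigma_{t_j}=0 .
$$
Multiplying the middle equation by $U_{j-1}(w)U_j(w)$ gives
$$
\tau_j\,U_{j-1}(w)\,U_j(w)=0 .
\tag{5}
$$

*Short indices.* Call $j$ *short* if $1<j<r$, $\tau_j\ne0$ and $t_{j+1}-t_{j-1}\le m_*$. For a short $j$, the nonzero polynomial $U_{j-1}U_j$ has degree at most $m_*-2$. We may therefore assign to $j$ an eigenvalue $w\in\Sigma$ at which it does not vanish.

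We claim that no $w$ is assigned to two short indices $j<j'$. Suppose that one is. Since $\tau_j\neq0$, there is an open $k\in I_j$ with $\beta_{k+1}\cdots\beta_{t_j}\ne0$. Choose an open $k'\in I_{j+1}$. Then
$$
U(k,k')=\beta_{k+1}\cdots\beta_{t_j}\,U(t_j,k'),\qquad
U_j=w^{\,t_{j+1}-k'}\,U(t_j,k'),
$$
so $U(k,k')$ does not vanish at $w$.

Consider the solutions that witness the quietness of $(p_n,\chi)$ at $w$. They satisfy
$$
\xi_{k'}=A_n\xi_k+U^{[n]}\sigma_k+F_n,
$$
where $A_n$ and $F_n$ are bounded and $U^{[n]}\to U(k,k')(w)\ne0$. Since $\xi_k$ and $\xi_{k'}$ tend to zero, $\sigma_k$ is bounded in $n$. A subsequence thus converges, from time $k$ onward, to a solution with parameters $p$ whose $\xi$-component vanishes at all open times.

Within a segment, $\xi$ remains zero once it is zero. Hence this solution has $\xi_{t_i}=0$ for all $i\ge j$. Applying (5) at $j'$ contradicts the choice of $w$, which proves the claim.

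*Counting.* There are at most $m_*-1$ short indices. Since $\sum_j(t_{j+1}-t_{j-1})\le2T$, at most $2T/(m_*+1)$ other interior indices have nonzero weight. Adding the indices $1$ and $r$ gives (4). ∎

### B. Proof of Theorem 1

**Step 1: Constants and the chain.** Put $\nu=2/(m_*+1)\le1$. For $\theta\in(0,1/10]$, let
$$
h=\mu+2\theta,\qquad c_0=\frac{1-\mu-4\theta}{4}.
$$
Let $q_\theta\in(0,1)$ solve $c_0(q_\theta+q_\theta^{-1}-2)=h$. This is the CG factor for the condition number $(1-2\theta)/(\mu+2\theta)$, so $q_\theta\to q$ as $\theta\to0$. Fix $\theta$ such that $q_\theta^{\nu+5\theta}>\rho$, and set
$$
T=\Big\lceil\frac{m_*+1}{\theta}\Big\rceil,\quad
R=\Big\lceil\frac T\theta\Big\rceil,\quad
c_M=5M^2,\quad
\Theta=\max\{2c_M,\,q_\theta^{-3}\}^{1/\theta}.
$$
Implied constants below may depend on $W,\kappa,M,\theta$, but not on $K$.

Choose smooth functions $\Psi,\Phi:\mathbb R\to\mathbb R$ with compactly supported derivatives such that
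$$
\Psi(y)=y\ \text{ and }\ \Phi(y)=y^2/2\ \text{ on }[-1,1],\qquad |\Psi''|\le1,\qquad -\theta\le\Phi''\le1 .
$$
On $\mathbb R^{2K}$, with the conventions $y_0=1$ and $y_{2K+1}=0$, define
$$
V(y)=c_0\sum_{j=0}^{2K}\Phi(y_j-y_{j+1}).
$$
Then $|V|=O(K)$, $\|\nabla V\|=O(\sqrt K)$, and $-\theta I\preceq\nabla^2V\preceq4c_0I$. The vector with entries
$$
y_j^\star=\frac{q_\theta^{\,j}-q_\theta^{\,4K+2-j}}{1-q_\theta^{\,4K+2}}\ \ge\ (1-q_\theta^2)\,q_\theta^{\,j},\qquad 1\le j\le2K,
\tag{6}
$$
lies in $[0,1]^{2K}$, where $V$ is quadratic, and it satisfies $hy^\star+\nabla V(y^\star)=0$.

**Step 2: Progress within a window.** Consider the gated recurrence
$$
d^{(k)}=\beta_kd^{(k-1)}-\gamma_k\big(hy^{(k)}+\chi_k\nabla V(y^{(k)})\big),\qquad
y^{(k+1)}=y^{(k)}+\alpha_kd^{(k)}.
\tag{7}
$$
Put $\|y\|_*=\sum_j\Theta^j|y_j|$ and $Z_k=1+\|y^{(k)}\|_*+\|d^{(k-1)}\|_*$.

The Hessian of $V$ is tridiagonal, with absolute column sums at most $1$. Hence $\nabla V$ is $\Theta$-Lipschitz for $\|\cdot\|_*$. Also $\|\nabla V(0)\|_*\le\Theta$. These bounds have three consequences.

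1. One round multiplies $Z$ by at most $c_M\Theta$.

2. During a segment of length $t$ and weight $\tau$, all gradients are evaluated at the same point $y$. The final direction is $b_1d-b_2hy-\tau\nabla V(y)$, where $d$ is the incoming direction and $|b_1|,|b_2|,|\tau|\le tM^t$. The segment therefore multiplies $Z$ by at most $1+4tM^{t+1}\le c_M^t$ if $\tau=0$, and by at most $c_M^t\Theta$ otherwise.

3. Start two runs of $T$ rounds from the same state, with the same pattern and with parameters $p$ and $p'$. By induction on the rounds, their final states differ by at most $c'\|p-p'\|_\infty Z$ in the sum of the weighted norms. Here $Z$ is the initial value and $c'$ depends only on $M,\Theta,T$.

Let $\delta\le1$ be given by Lemma 2 for $\eta=1/c'$. By items 2 and 3, a window whose parameters and pattern are $\delta$-quiet multiplies $Z$ by at most
$$
2c_M^T\,\Theta^{\nu T+m_*+1}\le2c_M^T\,\Theta^{(\nu+\theta)T}.
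\tag{8}
$$

**Step 3: A finite family of problems.** Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\varphi_l=K^{-2l}$.

A member of the family is indexed by $r\in\{0,\dots,R-1\}$ and thresholds $j_1,\dots,j_r\in\{1,\dots,K+1\}$. Its variable is $x=(u_1,\dots,u_r,v)$, with *probes* $u_l\in\mathbb R^N$ and $v\in\mathbb R^{2K}$. For $w\in\Sigma$, define
$$
Y_{ilw}=\frac{\langle E_we_i,u_l\rangle}{\varphi_l\,(E_w)_{ii}},\qquad
A_{il}=\frac{K+2}{(\theta\delta)^2}\sum_{w\in\Sigma}Y_{ilw}^2,\qquad
X_{il}=\prod_{l'=1}^{l}\omega(A_{il'}-j_{l'}),
$$
with $X_{i0}=1$. Visibility ensures that $Y_{ilw}$ is defined. We call the functions $X_{il}$ *gates*. The objectives are
$$
f_i(x)=\frac h2\|x\|^2
+\theta\sum_{l=1}^r\varphi_l^2X_{i,l-1}\sum_{w\in\Sigma}(E_w)_{ii}\Psi(Y_{ilw})
+\varphi_{r+1}^2X_{ir}\,V(v/\varphi_{r+1}).
\tag{9}
$$

We check that these problems lie in the class. Apart from $hI$, the terms of $\nabla^2f_i$ in which no gate is differentiated form a block-diagonal matrix. Its $u_l$-block is
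$$
\theta X_{i,l-1}\sum_{w\in\Sigma}\Psi''(Y_{ilw})\,\frac{E_we_ie_i^{\mathsf T}E_w}{(E_w)_{ii}}.
$$
The fractions are mutually orthogonal projectors, so this block has norm at most $\theta$. The $v$-block lies between $-\theta I$ and $4c_0I$.

The derivatives of $\omega(A_{il}-j_l)$ are supported where all $|Y_{ilw}|\le1$. Hence the derivatives of $X_{il}$ of order $n\le3$ are $O((K/\varphi_l)^n)$. Since $\varphi_{l+1}/\varphi_l=K^{-2}$, all remaining terms of $\nabla^2f_i$ are $O(K^{-1/2})$. As $\theta\le4c_0$ and $h+4c_0=1-2\theta$, we obtain $\mu I\preceq\nabla^2f_i\preceq I$ for large $K$. The same bounds show that the third derivatives are $K^{O(1)}$.

All gates equal $1$ near $u=0$, and $\sum_iE_we_i=0$ for $w\in\Sigma$. The minimizer is therefore $x^\star=(0,\dots,0,\varphi_{r+1}y^\star)$. For large $K$, both $\|x^\star\|$ and $\|\nabla f_i(x^\star)\|$ are at most $1$.

**Step 4: Every schedule fails on some member.** Fix an $M$-bounded schedule. We construct nested sets $S_0\supseteq\dots\supseteq S_R$, beginning with $S_0=\{0,\dots,K-1\}$. Given $S_{l-1}$, solve the following recurrence from zero initial values, for each $w\in\Sigma$:
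$$
\begin{aligned}
\sigma_{lw}^{(k)}&=\beta_k\sigma_{lw}^{(k-1)}-\gamma_k\Big(h\xi_{lw}^{(k)}+\theta\,1_{S_{l-1}}(k)\,\Psi'(\xi_{lw}^{(k)})\Big),\\
\xi_{lw}^{(k+1)}&=w\xi_{lw}^{(k)}+\alpha_k\sigma_{lw}^{(k)}.
\end{aligned}
\tag{10}
$$
Put $A_l^{(k)}=(K+2)(\theta\delta)^{-2}\sum_w(\xi_{lw}^{(k)})^2$ for $k<K$. These $K$ numbers miss one of the $K+1$ open intervals $(j,j+1)$ with $1\le j\le K+1$. Call its left endpoint $j_l$, and set
$$
S_l=\{k\in S_{l-1}:A_l^{(k)}\le j_l\}.
$$
Some $r<R$ has $|S_r\setminus S_{r+1}|\le K/R$. Consider the member indexed by this $r$ and by $j_1,\dots,j_r$.

We claim that the iterates of (1) on this member are
$$
u_{l,i}^{(k)}=\varphi_l\sum_{w\in\Sigma}\xi_{lw}^{(k)}E_we_i,\qquad v_i^{(k)}=\varphi_{r+1}y^{(k)},
\tag{11}
$$
where $y^{(k)}$ solves (7) from zero with $\chi=1_{S_r}$. The directions are given by the same formulas with $\sigma$ and $d$ in place of $\xi$ and $y$.

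Suppose that this holds at time $k<K$. Then $Y_{ilw}=\xi_{lw}^{(k)}$ for every agent. By the choice of the thresholds, each gate $X_{il}$ has value $1_{S_l}(k)$ and zero gradient. The blocks of $\nabla f_i$ are therefore
$$
hu_l+\theta\varphi_l1_{S_{l-1}}(k)\sum_w\Psi'(\xi_{lw}^{(k)})E_we_i
\qquad\text{and}\qquad
hv+\varphi_{r+1}1_{S_r}(k)\nabla V(y^{(k)}).
$$
Since $WE_w=wE_w$ and $W\mathbf 1=\mathbf 1$, the claim follows at time $k+1$.

Now divide time into consecutive windows of length $T$. In a full window that avoids $S_r\setminus S_{r+1}$, every open time lies in $S_{r+1}$. At these times $|\xi^{(k)}_{r+1,w}|\le\theta\delta\le1$, so $\Psi'=1$. Dividing (10) for $l=r+1$ by $\theta$ gives solutions of (3), which show that the window is $\delta$-quiet.

Thus (8) applies to all but at most $K/R$ full windows. For the exceptional windows and for a final incomplete one, we use item 1. For $K\ge T/\theta$ and $k\le K$, this gives
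$$
Z_k\le(2c_M)^K\,\Theta^{(\nu+\theta)K+TK/R+T}\le\Theta^{(\nu+4\theta)K}.
$$
Take $j=\lceil(\nu+5\theta)K\rceil\le2K$. Then $|y_j^{(k)}|\le\Theta^{-\theta K}\le q_\theta^{3K}$. Comparing with (6), we find that for large $K$, all $i$ and all $k\le K$,
$$
\|x_i^{(k)}-x^\star\|\ge\tfrac12K^{-2R}(1-q_\theta^2)\,q_\theta^{(\nu+5\theta)K+1}.
\tag{12}
$$

**Step 5: One problem for all schedules.** The family has $Q\le R(K+1)^R$ members $f^{[1]},\dots,f^{[Q]}$ and does not depend on the schedule. Define
$$
\hat f_i(x_1,\dots,x_Q)=\frac1Q\sum_{t=1}^Qf_i^{[t]}(\sqrt Q\,x_t).
$$
This problem lies in $\mathcal F(K^c)$ for some constant $c$. Under any schedule, its blocks are the iterates of the individual members divided by $\sqrt Q$. Hence (12) holds for every $M$-bounded schedule, up to a factor $Q^{-1/2}$. Since $q_\theta^{\nu+5\theta}>\rho$, the theorem follows. ∎

### C. Proof of Theorem 2

*A local estimate.* Suppose that a map $F$ and a linear map $G$ satisfy
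$$
\|G^j\|\le c_1(j+1)^2\rho^j,\qquad \|F(y)-Gy\|\le(\epsilon_0+c_2B\|y\|)\,\|y\|.
$$
Let $\delta\in(0,1]$ satisfy $\rho(1+3\delta)<1$. Put $\Gamma=8c_1/\delta^2$, and assume that $\epsilon_0\le\rho\delta/\Gamma$.

Since $(1+\delta)^j\ge(j+1)^2\delta^2/8$, the norm
$$
|y|=\sup_{j\ge0}\frac{\|G^jy\|}{(\rho(1+\delta))^j}
$$
satisfies $\|y\|\le|y|\le\Gamma\|y\|$ and $|Gy|\le\rho(1+\delta)|y|$. Therefore
$$
|F(y)|\le\rho(1+3\delta)\,|y|\qquad\text{whenever}\qquad |y|\le\frac{\rho\delta}{\Gamma c_2B}.
\tag{13}
$$

*The initial phase.* By Lemma 1, averaging passes with parameters $(1,0)$ perform centralized gradient descent. They preserve consensus and contract the error by $1-\mu$. The next pass can discard the stored direction by taking $\beta=0$. In both constructions below, the ball in (13) is thus reached after $O(\log(2B))$ rounds, with a constant depending only on $W,\kappa,\delta$.

*The bound $m$.* Repeat the averaging pass with parameters $((1+q)^2,q^2)$. The common iterate and the mean direction follow the centralized heavy-ball method. Its Jacobian $G$ at $(x^\star,0)$ splits orthogonally into $2\times2$ blocks, one for each eigenvalue $h\in[\mu,1]$ of the mean Hessian.

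Each block has determinant $q^2$ and trace $1+q^2-(1+q)^2h\in[-2q,2q]$. Its eigenvalues therefore have modulus $q$, and its Schur form gives $\|G^j\|\le C(j+1)q^j$. Applying (13) with $\rho=q$, $\epsilon_0=0$ and small $\delta$ proves the theorem for every $\Delta>m$.

*The paired cycle.* Take $\ell=\lceil C\log(m\kappa)/(1-\lambda)\rceil\ge2$. If $\ell>m$, then $m<(m+\ell)/2$ and the preceding case suffices. Assume therefore that $\ell\le m$.

Let $F$ be the map (2), centered at $(\mathbf x^\star,0)$. Let $G$ be its Jacobian with $W^m$, $W^\ell$ and $W^{\ell-1}$ replaced by $J$. We have $b\le1$ and $a\le32\sqrt\kappa$. Hence $\|G\|\le C\sqrt\kappa$, and the second hypothesis of the local estimate holds with $\epsilon_0\le C\sqrt\kappa\,\lambda^{\ell-1}$ and $c_2=c_2(\kappa)$.

The map $G$ takes values in the subspace where $\mathbf x$ is at consensus. On this subspace, the mean error and the mean direction evolve by the blocks
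$$
\begin{pmatrix}1-ah+abh^2&q^4\,(b+abh-a)\\ ah^2&q^4\,(1+ah)\end{pmatrix},\qquad h\in[\mu,1].
$$
Each block has determinant $q^4$ and trace
$$
1+q^4-(1+q)^4\,h(1+\mu-h).
$$
Since $\mu=(1-q)^2/(1+q)^2$, the subtracted term ranges from $(1-q^2)^2$ to $(1+q^2)^2$. The trace thus lies in $[-2q^2,2q^2]$, so both eigenvalues have modulus $q^2$. By the Schur form and $q\ge1/3$, the $j$th power of a block has norm at most $C\sqrt\kappa\,(j+1)q^{2j}$.

On the same subspace, $(I-J)\mathbf s$ is multiplied by $q^4$ and receives an input of norm at most $C\sqrt\kappa$ times that of the means. Summing these inputs and allowing for the first application of $G$, we obtain
$$
\|G^j\|\le C\kappa^{3/2}(j+1)^2q^{2j}.
$$

Take $\rho=q^2$ and $\delta=1/(m\sqrt\kappa)$. The condition on $\epsilon_0$ holds once $\lambda^{\ell-1}\le\delta^3/(C\kappa^2)$, which is true if the constant in $\ell$ is large enough. Since $\log(1/q)\ge2/\sqrt\kappa$, we have $1+3\delta\le q^{-2/m}$.

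By (13), each cycle of $m+\ell$ rounds contracts by $q^{2-2/m}$. The number of rounds per factor $q$ is at most
$$
\frac{m+\ell}{2-2/m}\le\frac{m+\ell}{2}+2 .
$$
This gives the second term of $\Delta_+$. All parameters used are bounded by $M_0=\max\{1,\,32\sqrt\kappa\max_j|t_j|\}$. ∎

### D. Proof of Proposition 1

A permutation preserving $W$ preserves each $E_w$. In the transitive case, it follows that $(E_w)_{ii}=\operatorname{trace}(E_w)/N>0$.

The second statement is a form of the generic controllability of weighted consensus networks [20]; we include a proof. Write $W=I-L$, where $L$ is the weighted Laplacian. For each $i$, the determinant
$$
\det[e_i,Le_i,\dots,L^{N-1}e_i]
$$
is a polynomial in the edge weights. It is nonzero exactly when $L$ has simple spectrum and no eigenvector vanishes at $i$. It therefore suffices to find, for each $i$, one choice of weights with this property.

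Grow a spanning tree from $i$, one leaf at a time, and give all other edges weight zero. Suppose that the property holds for the current tree with $n$ vertices, and attach a leaf with a small positive weight. The $n-1$ nonzero eigenvalues remain simple, and their eigenvectors remain nonzero at $i$.

The double eigenvalue $0$ splits into $0$, with a constant eigenvector, and a small positive eigenvalue. The eigenvector of the latter is orthogonal to $\mathbf 1$, so its direction tends to that of $(1,\dots,1,-n)$ as the new weight tends to zero. It is therefore nonzero at $i$, which completes the induction. ∎
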